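# The Price of Underspecification in Reactive Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cost of LTL synthesis is governed by how much the specification leaves open. Call a choice between admissible output values a *decision* if it changes what the specification requires afterwards. Suppose that no model of a specification of size $n$ takes more than $c$ decisions, and that the output sequences admitted for each input form a closed set. Then realizability can be decided in space $n^{O(1)}2^{O(c)}$. There is no syntactic restriction on the formula, and arbitrary LTL assumptions on the inputs are allowed. For fixed $c$, the problem is PSPACE-complete instead of 2EXPTIME-complete, and a circuit implementing the specification can be built in singly exponential time. This covers specifications with boundedly many output sequences per input, specifications whose skeleton has boundedly many open values per trace, and specifications that are equivalent to their skeleton. The exponential dependence on $c$ is optimal: polynomial space suffices for $O(\log n)$ open values and provably does not suffice for $\omega(\log n)$.

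## 1 Introduction

Checking an implementation against an LTL formula takes polynomial space [17]. Finding one takes doubly exponential time [15, 16]. A synthesis algorithm has two jobs: it must work out what the specification prescribes, and it must choose wisely wherever nothing is prescribed. Which of the two is the expensive one?

Finkbeiner and Torfah [13] introduced *skeletons* to tell the prescribed part of the behavior from the rest. A skeleton is a transition system in which each output is true, false, or open. They proposed a development process in which the designer inspects the open values and strengthens the specification until the remaining freedom is intended. This process makes the formula longer at every step, so the known bounds suggest that it makes synthesis much harder.

In this paper, we show that a specification that leaves little open is no harder to realize, in terms of complexity classes, than to satisfy. What matters is how many open choices have consequences.

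Consider the arbiter of [13], with requests $r_1,r_2$, grants $g_1,g_2$, and the specification
$$\neg g_1\wedge\neg g_2\wedge\Box(\neg g_1\vee\neg g_2)\wedge\Box(r_1\to\bigcirc g_1).$$
Its skeleton has traces with infinitely many open values. None of these choices has consequences: whichever legal pair of grants is issued, the remaining obligations are the same. Now replace the last conjunct by $\theta_1\vee\theta_2$, where
$$\theta_i=\Box(r_i\to\bigcirc g_i)\wedge\Box(\neg r_i\wedge r_{3-i}\to\bigcirc g_{3-i})$$
gives priority to client $i$. The answer to the first simultaneous request commits the arbiter forever. We call such a choice a *decision*. The *decision depth* of a specification is the largest number of decisions along one of its models. The two arbiters have depth 0 and 1.

We determine the complexity of synthesis in terms of this parameter, for specifications that admit a closed set of output sequences for each input. At depth $c$, realizability can be decided in space $n^{O(1)}2^{O(c)}$. For fixed $c$, we synthesize a circuit in time $2^{O(n)}$. If there is no implementation, then $2^{O(c)}$ input sequences suffice to refute all candidates. Each of these bounds has a matching lower bound. As an application, it is PSPACE-complete to decide whether a formula has a skeleton whose open values can all be filled in arbitrarily. This is a natural point at which to stop the development process.

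The algorithm does not determinize any automaton. We show that an unrealizable specification has a short refutation, whose steps assert that certain sets of output sequences are empty or equal. Such assertions would normally require a subset construction. Under bounded decision depth, we express them as polynomials of bounded degree, and the search for a refutation becomes a problem of linear algebra.

*Related Work.* Lower complexity for LTL synthesis is usually obtained by restricting the syntax [3, 4]. The closest semantic restriction is due to Akshay et al. [1], who study outputs that are determined by the history and the other current values. If all outputs are of this kind and the formula is realizable, they construct a circuit in time polynomial in its Büchi automaton. Realizability itself is left to a standard synthesis procedure. Such formulas admit at most one output sequence per input and have depth 0. We are not aware of an earlier PSPACE bound even for this case. For asynchronous transducers over finite words, synthesis has been studied for finite-valued [11] and multi-sequential [10] specifications, with bounds measured in the size of the transducer.

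Finite sets of input sequences were used as counterexamples to realizability by Finkbeiner and Tentrup [12], who search through sets of increasing size. We bound the size in advance. Replacing determinization by counting goes back to Stearns and Hunt [18] for automata of bounded ambiguity, and Bousquet and Löding [5] reduced questions about strongly unambiguous Büchi automata to finite words. Our specifications may admit uncountably many outputs for one input, and we have to solve a game, so these methods do not apply directly. The expressions that we use are a simple form of weighted logic [8].

## 2 Preliminaries

*Specifications.* Let $AP=I\cup O$ be partitioned into inputs and outputs. A *specification* is a pair $(\alpha,\gamma)$ of LTL formulas, where the assumption $\alpha$ mentions only inputs. Its size $n$ is the number of subformulas plus $|AP|$. A single formula $\gamma$ stands for $(\mathit{true},\gamma)$. An *implementation* is a finite $2^O$-labeled $2^I$-transition system, so in every step the outputs are chosen before the inputs. It *realizes* the specification if all its traces satisfy $\alpha\to\gamma$. We use the standard translation of LTL into nondeterministic Büchi automata of size $2^{O(n)}$ [21].

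*Skeletons.* The value of an output at a given step is *open* on an input sequence $x$ if two models of $\alpha\wedge\gamma$ with input $x$ disagree on it. A *skeleton* is a transition system whose states assign $\top$, $\bot$, or $?$ to each output. It is a skeleton *of* $\gamma$ if, on every input sequence, it shows $?$ at the open values and the common value of the models elsewhere [13]. Some formulas, such as $o\leftrightarrow\bigcirc r$ with output $o$ and input $r$, have no skeleton. Our upper bounds do not require one.

*Plays.* We fix an ordered partition of $O$ into *blocks* of at most $b\ge1$ propositions, and put $g=2^b$ and $\Gamma=\{0,\dots,g-1\}$. By default $b=1$. Each step of a trace is written as $p$ consecutive *slots*: one output slot for each block, followed by one input slot for each input. Slot $t$ carries a letter from a set $\Gamma_t\subseteq\Gamma$ that encodes its valuations.

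A trace written in this way is a *play*. A finite prefix of a play is a *position*, and its extensions by one slot are its *children*. We write $y{\restriction}t$ for the prefix of $y$ of length $t$, and $v^{-1}A=\{u\mid vu\in A\}$ for the *residual* of a set $A$. A position is *compatible* with an input sequence $x$ if its input slots agree with $x$.

A play is *violating* if it satisfies $\alpha\wedge\neg\gamma$. A position is *winning* if the system, which fills the output slots, has a strategy from it that avoids violating plays. Otherwise it is *losing*.

*Weighted Automata.* A weighted automaton consists of a rational row vector $\lambda$, a matrix $M_a$ for each letter $a$, and a column vector $\eta$. It maps $a_1\dots a_\ell$ to $\lambda M_{a_1}\cdots M_{a_\ell}\eta$.

Given a bound $N$, we call a computation *efficient* if it is done by logspace-uniform circuits of size $N^{O(1)}$ and depth $(\log N)^{O(1)}$. It can then be done in time $N^{O(1)}$, and also in space $(\log N)^{O(1)}$. On objects of size $N^{O(1)}$, the following are efficient: graph reachability, finding accepting lassos, matrix powering, solving rational linear systems [2, 6], and testing whether a weighted automaton is nonzero on some word [19].

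*Expressions.* Fix a length $\ell$. A *variable* ranges over the words of length at most $\ell$ over some alphabet. A tuple of such words is encoded on parallel tracks, padded with blanks to length $\ell$. An *atom* is a function of variables that a weighted automaton, independent of $\ell$, computes from this encoding. In particular, the indicator $[R]$ of a relation recognized by a deterministic automaton is an atom. *Expressions* are built from atoms and rational constants by addition, multiplication, and summation $\sum_y$ over a variable.

If a partial function $h$ has such a recognizable graph, we write $f(h(y))$ for $\sum_{y'}[y'=h(y)]f(y')$. Boolean combinations of $\{0,1\}$-valued expressions are formed using products and $1-f$.

**Lemma 1.** *An expression of size $\sigma$ whose atoms, constants and alphabets have descriptions of size at most $M\ge2$ can be efficiently translated into a weighted automaton of size $M^{O(\sigma)}$.*

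*Proof.* Rename the bound variables apart and multiply out. This gives a linear combination of at most $2^\sigma$ terms, each of which sums a product of at most $\sigma$ atoms over at most $\sigma$ variables. For each term, take the tensor product of its atoms and of automata that check the padding. Then add up the matrices of all letters that agree on the free tracks. Finally, take the direct sum over the terms. ∎

## 3 Decisions

Let $L$ be the set of plays that satisfy $\alpha\wedge\gamma$, and let $L_x$ be the set of those with input sequence $x$. Two positions are *equivalent*, written $u\equiv v$, if they have the same length and the same inputs, and $u^{-1}L=v^{-1}L$. In this case $u^{-1}L_x=v^{-1}L_x$ for every $x$.

**Definition 1 (Decision Depth).** A play $y\in L_x$ takes a *decision* at slot $t$ if some $y'\in L_x$ satisfies $y'{\restriction}t=y{\restriction}t$ and $y'{\restriction}(t+1)\not\equiv y{\restriction}(t+1)$. The *decision depth* of the specification is the supremum of the number of decisions over all plays in $L$.

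**Definition 2 (Closed Specification).** The specification is *closed* if, for every $x$, a play belongs to $L_x$ whenever each of its prefixes extends to a play in $L_x$.

A specification is closed if $\gamma$ is a safety property, whatever $\alpha$ is. It is also closed if every $L_x$ is finite, whatever liveness requirements occur in $\gamma$. The formula $\Box(r_1\to\Diamond g_1)$ by itself is not closed.

If $|L_x|\le k$ for all $x$, where $k\ge1$, then the depth is at most $k-1$, because different decisions of a play have different witnesses $y'$. If at most $d$ values are open on each input, then the depth is at most $d$. Both kinds of specification are closed. The arbiters in the introduction are closed, and have depth 0 and 1 with respect to the single block $\{g_1,g_2\}$.

Both conditions can be checked within the space that our algorithm will need.

**Lemma 2.** *For every $j\ge0$, there is a Büchi automaton $\mathcal D_j$ of size $2^{O(n(j+1))}$ that accepts the plays in $L$ with at least $j$ decisions. Hence, whether the depth is at most $c$ can be decided in space polynomial in $n$ and $c$.*

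*Construction.* While reading $y$, the automaton guesses slots $t_1<\dots<t_j$. For each $i$ it guesses a play $y_i$ with the same input as $y$ and with $y_i{\restriction}t_i=y{\restriction}t_i$. It also guesses a suffix $\rho_i$. It checks that $y$ and $y_i$ are in $L$, and that exactly one of $(y{\restriction}(t_i+1))\rho_i$ and $(y_i{\restriction}(t_i+1))\rho_i$ is in $L$. This takes $3j+1$ copies of automata for $L$ and its complement. The depth is at most $c$ iff $\mathcal D_{c+1}$ is empty. ∎

**Lemma 3.** *Whether a specification is closed can be decided in polynomial space.*

*Proof.* Let $\mathcal A$ be a Büchi automaton for $L$. We claim that closedness fails iff there are states $q,q'$ and words $u,w,w',w''$, each consisting of whole steps, such that:

- $w,w',w''$ are nonempty and have the same length and the same inputs;
- $u$ leads from an initial state to $q$, $w$ loops at $q$, $w'$ leads from $q$ to $q'$, and $w''$ loops at $q'$ through an accepting state;
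- $uw^\omega\notin L$.

Given these words, the plays $uw^iw'(w'')^\omega$ lie in one set $L_x$ and converge to $uw^\omega$, so closedness fails.

Conversely, the counterexamples to closedness form an $\omega$-regular set, since they are definable in monadic second-order logic. If there is one, there is one of the form $u_0w_0^\omega$, with $u_0,w_0$ consisting of whole steps. Take an accepted play with the same input and with prefix $u_0w_0^{|\mathcal A|}$. Cut its accepting run after $u_0$ into segments of length $|w_0|$. Within the prefix, a state $q$ repeats after $e$ segments. Some $f$ segments lead from $q$ to a state with an accepting loop of $e'$ segments. Choose a multiple $k\ge f$ of $ee'$, and prolong the path along that loop to $k$ segments, ending in $q'$. This gives the pattern with $w=w_0^k$.

We may replace $(u,w,w',w'')$ by $(uw^i,w^k,w'(w'')^{k-1},(w'')^k)$ for any $i\ge0$ and $k\ge1$. So we may assume that an automaton for the complement of $L$ reaches, on $u$, a state with an accepting loop on $w$. All the words can now be guessed letter by letter in space $O(n)$. ∎

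## 4 Comparing Sets of Outputs

In this section we show that equality of the sets that arise under bounded decision depth can be tested by a small expression. Its size will not depend on the length of the words.

Let $A$ be a subset of $\Gamma^\ell$ or of $\Gamma^\omega$. A word $v$ is a *fork* of $A$ if two of the residuals $(va)^{-1}A$, for $a\in\Gamma$, are nonempty and different. The *rank* of $A$ is the supremum of the number of forks among the prefixes of one word of $A$. The empty set has rank $-1$.

Taking a residual does not increase the rank. Neither does truncating all words to a common length, because a fork of the truncated set is a fork of the original set. If $y{\restriction}t$ is a fork of $L_x$ and $y\in L_x$, then $y$ takes a decision at $t$. Thus *the rank of $L_x$ is at most the decision depth*.

A *box* is a product $\prod_t\beta_t$ of nonempty subsets of $\Gamma$. We identify it with the word $\beta$ of its factors. For $j\ge1$, let $\mathrm{top}_j(A)$ be the set of forks $v$ such that some $(va)^{-1}A$ has rank $j-1$.

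**Lemma 4.** *Let $A$ be nonempty and of finite rank, and topologically closed if $A\subseteq\Gamma^\omega$.*

1. *If $A$ has rank 0, then $A$ is a box.*
2. *If $A$ has rank $j\ge1$, then $A=C\cdot\bigcup_{a\in\Gamma}aA_a$, where $C=\mathrm{top}_j(A)$ is a box of finite length and every $A_a$ has rank less than $j$.*
3. *If $A$ has rank less than $j$, then $\mathrm{top}_j(A)=\emptyset$.*
4. *$A$ has finitely many forks.*

*Proof.* Suppose that there is no fork of length less than $k$. By induction on $k$, the prefixes of length $k$ form a box $C$ and all have the same residual. This gives (1), using closedness for infinite words.

For (2), let $k$ be the least length of a fork. Every word of $C$ is then a fork, so the largest rank of an $A_a$ is $j-1$. Every longer fork has a prefix in $C$, so the residuals after it have rank at most $j-2$. Hence $C=\mathrm{top}_j(A)$.

A member of $\mathrm{top}_j(A)$ witnesses rank at least $j$, which gives (3). Part (4) follows from (2) by induction on the rank. ∎

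**Lemma 5.** *For every $j\ge0$ there is an expression $\mathrm{Eq}_j(A,B)$ of size $g^{O(j+1)}$ that evaluates to $[A=B]$ for all $\ell$ and all $A,B\subseteq\Gamma^\ell$ of rank at most $j$. Its atoms are the membership functions of $A$ and $B$, and automata of size $2^{O(g)}$.*

*Construction.* We represent a residual by the set $A^v=\{0^{|v|}u\mid vu\in A\}\subseteq\Gamma^\ell$, which has the same rank as $v^{-1}A$. Membership in $A^v$ is an expression of constant size in the membership function of $A$. For $|v|=\ell$ we take $A^{va}=\emptyset$.

For a box $\beta$ and $a\in\Gamma$, let $\beta^a$ be the word that has $a$ at every slot $t$ with $a\in\beta_t$, and $\min\beta_t$ at the other slots. For a function $P$ on words, put
$$\mathrm{Box}(P,\beta)=\sum_{\kappa}\,[\beta\subseteq\kappa]\,(-1)^{\sum_t|\kappa_t\setminus\beta_t|}\prod_{a\in\Gamma}P(\kappa^a).$$
Here $\kappa$ ranges over boxes, and $\beta\subseteq\kappa$ requires equal lengths. The sign is computed by a weighted automaton with one state.

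Together with $\mathrm{Eq}_j$ we define an expression $\mathrm{Rk}_j(A)$, which will test whether the rank is exactly $j$. We write $\mathrm{Ne}_j(A)=1-\mathrm{Eq}_j(\emptyset,A)$ for the test of nonemptiness. For $j=0$, let
$$\mathrm{Rk}_0(A)=\sum_\beta\mathrm{Box}(A,\beta),$$
$$\mathrm{Eq}_0(A,B)=(1-\mathrm{Rk}_0(A))(1-\mathrm{Rk}_0(B))+\sum_\beta\mathrm{Box}(A,\beta)\,\mathrm{Box}(B,\beta).$$
For $j\ge1$, let
$$H_j(U,V)=\mathrm{Rk}_{j-1}(U)\cdot\mathrm{Ne}_{j-1}(V)\cdot\big(\mathrm{Eq}_{j-1}(U,U)-\mathrm{Eq}_{j-1}(U,V)\big),$$
$$T_j^A(v)=1-\prod_{a,a'\in\Gamma}\big(1-H_j(A^{va},A^{va'})\big),\qquad \mathrm{Rk}_j(A)=\sum_\beta\mathrm{Box}(T_j^A,\beta),$$
$$\begin{aligned}\mathrm{Eq}_j(A,B)={}&(1-\mathrm{Rk}_j(A))(1-\mathrm{Rk}_j(B))\,\mathrm{Eq}_{j-1}(A,B)\\&+\sum_\beta\mathrm{Box}(T_j^A,\beta)\,\mathrm{Box}(T_j^B,\beta)\prod_{a\in\Gamma}\mathrm{Eq}_{j-1}(A^{\beta^0a},B^{\beta^0a}).\end{aligned}$$
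Each level multiplies the size by $O(g^3)$. Since $g\ge2$, the total size is $g^{O(j+1)}$.

*Proof.* If $P$ is zero, then so is $\mathrm{Box}(P,\beta)$. If $P$ is the indicator of a box $C$, then $\prod_aP(\kappa^a)=[\kappa\subseteq C]$. Inclusion–exclusion at each slot then gives $\mathrm{Box}(P,\beta)=[\beta=C]$.

We show by induction on $j$ that $\mathrm{Rk}_j$ and $\mathrm{Eq}_j$ are correct on sets of rank at most $j$. For $j=0$ this follows from Lemma 4(1). For $j\ge1$, we first show that $T_j^A$ is the indicator of $\mathrm{top}_j(A)$. There are two cases.

- *$v$ is a fork.* All sets $A^{va}$ have rank less than $j$, so the induction hypothesis applies. Thus $T_j^A(v)$ is 1 if some $A^{va}$ has rank $j-1$ and differs from a nonempty $A^{va'}$, and is 0 otherwise. At a fork, every nonempty $A^{va}$ differs from some nonempty $A^{va'}$. So the value is correct.
- *$v$ is not a fork.* The residuals may now have rank $j$, so $\mathrm{Eq}_{j-1}$ need not be correct on them. However, for every pair $U=A^{va}$, $V=A^{va'}$, we have $U=\emptyset$, or $V=\emptyset$, or $U=V$. The first, second, or third factor of $H_j(U,V)$ vanishes, respectively. For the third factor this holds whatever value $\mathrm{Eq}_{j-1}(U,U)$ has. Hence $T_j^A(v)=0$.

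By Lemma 4(2) and (3), $\mathrm{Rk}_j$ is correct. If both $A$ and $B$ have rank less than $j$, then $\mathrm{Eq}_j(A,B)=\mathrm{Eq}_{j-1}(A,B)$. If exactly one has rank $j$, both summands vanish. If both have rank $j$, the first summand vanishes, and the second compares the decompositions given by Lemma 4(2). ∎

## 5 Synthesis with Bounded Decision Depth

Throughout this section, the specification is closed and has depth at most $c$. Efficiency refers to a bound $N=2^{n\,g^{O(c+1)}}$. We write $\mathrm{Eq}$ and $\mathrm{Ne}$ for $\mathrm{Eq}_c$ and $\mathrm{Ne}_c$, and let $\sigma=g^{O(c+1)}$ bound their sizes.

For a position $v$, let $\mathrm{dep}(v)$ be the largest number of decisions at slots $t\ge|v|$ of a play in $L$ that extends $v$. If there is no such play, let $\mathrm{dep}(v)=-1$. This number, the *depth* of $v$, never increases when $v$ is extended.

### 5.1 Tests

We first reduce the infinite input sequences to a family that can be described by finite words. Given a set $Z$ of input sequences, a *test* is an input sequence that satisfies $\alpha$ and has a suffix in $Z$.

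**Lemma 6.** *One can efficiently compute a suffix-closed set $Z$ of $2^{O(n(c+1))}$ ultimately periodic input sequences such that, for every position $v$:*

1. *If $\mathrm{dep}(v)=j\ge0$, then some play in $L$ extends $v$, takes $j$ decisions at slots $t\ge|v|$, and has a test as its input.*
2. *Let $-1\le j\le c$. If $v$ extends to a violating play all of whose prefixes have depth at least $j$, then it extends to such a play whose input is a test.*

*Construction.* Call a state *productive* if some word is accepted from it. Call a state of $\mathcal D_j$ *early* if none of the slots $t_i$ has been chosen yet. Then $\mathrm{dep}(v)\ge j$ iff some run of $\mathcal D_j$ on $v$ stays in productive early states. By König's lemma, all prefixes of a play have depth at least $j$ iff the play has an infinite run in these states.

Restrict $\mathcal D_j$ to these states, make all of them accepting, and intersect with an automaton for $\alpha\wedge\neg\gamma$. Call the result $\mathcal V_j$. Let $\mathcal V_{-1}$ be the automaton for $\alpha\wedge\neg\gamma$ itself. All these automata keep track of the slot number modulo $p$.

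For every productive state of $\mathcal D_0,\dots,\mathcal D_c$ and $\mathcal V_{-1},\dots,\mathcal V_c$, fix an accepting lasso of length linear in the size of the automaton. Let $Z$ consist of the suffixes of their inputs that start at step boundaries.

*Proof.* For (1), take a run of $\mathcal D_j$ on $v$ to a productive early state and continue with the lasso of that state. For (2), do the same with a run of $\mathcal V_j$ on $v$ to a productive state. In both cases the resulting play satisfies $\alpha$. ∎

### 5.2 Refutations

Next we show that a losing position is losing for one of two reasons.

**Lemma 7.** *Let $v$ be losing and let $j=\mathrm{dep}(v)$. There is an extension $w$ of $v$, possibly $v$ itself, with $\mathrm{dep}(w)=j$ and one of the following properties.*

1. *$w$ is compatible with a test $x$ such that $w^{-1}L_x=\emptyset$.*
2. *Slot $|w|$ is an input slot and some child of $w$ is losing and has depth less than $j$, or it is an output slot and all children of $w$ are losing and have depth less than $j$.*

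*Proof.* A losing position extends to a violating play. So if $j=-1$, Lemma 6(2) gives (1) with $w=v$.

Let $j\ge0$, and suppose that no extension of depth $j$ has property (2). Consider a losing extension of depth $j$. At an output slot, all its children are losing, so one of them has depth $j$. At an input slot, each child is either winning, or losing and of depth $j$. The system can therefore play from $v$ so as to stay in losing positions of depth $j$ until a winning position is reached, and follow a winning strategy from then on.

Since $v$ is losing, this strategy permits a violating play. That play never reaches a winning position, so all its prefixes have depth at least $j$. By Lemma 6(2), there is such a violating play $y$ that extends $v$ and whose input $x$ is a test. We have $y\notin L_x$. By closedness, a sufficiently long prefix $w$ of $y$ satisfies $w^{-1}L_x=\emptyset$. ∎

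Let $X$ be a finite set of tests and let $\ell$ be a multiple of $p$. For $x\in X$, put $A_x=\{y{\restriction}\ell\mid y\in L_x\}$. These sets have rank at most $c$.

Let $w$ extend $v$, with $|w|\le\ell$. An *exit* of $(v,w,x)$ is a position $u=(w{\restriction}t)a$ with $|v|\le t<|w|$ such that
$$u^{-1}A_x\ne\emptyset\quad\text{and}\quad u^{-1}A_{x'}\ne(w{\restriction}(t+1))^{-1}A_{x'}\ \text{ for some }x'\in X.$$
An exit is not equivalent to $w{\restriction}(t+1)$. This gives the following fact.

> $(*)$ Every play in $L_x$ that extends $w$ takes a decision at the slot $t$ of each exit of $(v,w,x)$.

**Definition 3 (Refutation).** A *refutation* over $(X,\ell)$ is a sequence of positions of length at most $\ell$ in which every member $v$ is justified by one of the following rules.

- **(R1)** $v$ is compatible with some $x\in X$, and $v^{-1}A_x=\emptyset$.
- **(R2)** Slot $|v|$ is an input slot and some child of $v$ occurs earlier, or it is an output slot and all children of $v$ occur earlier.
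- **(R3)** An extension $w$ of $v$ occurs earlier, and there is an $x\in X$ such that $w^{-1}A_x\ne\emptyset$ and $(v,w,x)$ has no exit.

It is a refutation *of* its last member.

**Lemma 8.** *Let $m=3g^{c+1}$.*

1. *If $v$ has a refutation over $(X,\ell)$, then every strategy from $v$ violates $\gamma$ on some compatible input in $X$. In particular, $v$ is losing.*
2. *If $v$ is losing, there are at most $m$ extensions of $v$ and a set $X$ of at most $m$ tests compatible with $v$ that form a refutation of $v$ for all sufficiently large $\ell$.*

*Proof.* (1) Call a position *safe* if some strategy from it produces a word of $A_x$ for every compatible $x\in X$. Whether $v$ is safe depends only on its length, its inputs, and the sets $v^{-1}A_x$. We show that no member of a refutation is safe. For (R1) this is clear. For (R2), a safe position has only safe children at an input slot, and has some safe child at an output slot.

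For (R3), assume that $v$ is safe. We show by induction that $w{\restriction}t$ is safe for $|v|\le t\le|w|$, which is a contradiction. The step at an input slot is clear. At an output slot, $w{\restriction}t$ has a safe child $u$. This child is compatible with $x$, so $u^{-1}A_x\ne\emptyset$. As $u$ is not an exit, it has the same residuals as $w{\restriction}(t+1)$ for all tests in $X$. Hence $w{\restriction}(t+1)$ is safe.

(2) By induction on $j=\mathrm{dep}(v)$, we construct a refutation with at most $3g^{j+1}-2$ members, each of which introduces at most one test. It will remain valid when further tests are added to $X$.

Take $w$ from Lemma 7. If $j=-1$, then $w=v$ and one application of (R1) suffices. Let $j\ge0$. We justify $w$ either by (R1), or by (R2) from refutations of at most $g$ children of smaller depth. By Lemma 6(1), there are a test $x$ and a play $y\in L_x$ that extends $w$ and takes $j$ decisions at slots $t\ge|w|$. Since $\mathrm{dep}(v)=j$, this play takes no decision at the slots $|v|\le t<|w|$. By $(*)$, the triple $(v,w,x)$ has no exit, whatever the other tests are. So (R3) justifies $v$. The length is at most $2+g(3g^j-2)\le3g^{j+1}-2$. ∎

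### 5.3 Membership

To apply Lemma 5 to the sets $A_x$, we need a weighted automaton for their membership function. Membership asks whether a suitable infinite continuation exists. We eliminate this quantifier by a second use of Lemma 5.

The *type* of a suffix of a play consists of its starting slot modulo $p$, its letters before the first step boundary at or after that slot, and the set of subformulas of $\alpha$ and $\gamma$ that hold at this boundary. There are $2^{O(n)}$ types. By the expansion laws of LTL, the type of $a\rho$ is a function $\delta(a,q)$ of the letter $a$ and the type $q$ of $\rho$.

Let $M_a(q',q)=[q'=\delta(a,q)]$, taken to be 0 if $a$ is not a letter of the slot in question. Let $s_\varepsilon$ be the indicator vector of the types that start at a boundary and contain $\alpha$ and $\gamma$, and let $s_{va}=s_vM_a$. These vectors have entries in $\{0,1\}$. For a continuation $\rho$ of $v$ with type $q$, we have $s_v(q)=[v\rho\in L]$. Define $r_v$ in the same way for $\alpha$ alone.

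For $z\in Z$, let $F_z$ be the set of types of the plays with input $z$. It can be computed efficiently by emptiness checks on Büchi automata.

**Lemma 9.** *For each $z\in Z$, one can efficiently compute a polynomial $P_z$ of degree at most $\sigma$ such that, for all positions $v$,*
$$P_z(s_v)=[\,s_v(q)=1\text{ for some }q\in F_z\,].$$

*Proof.* We first show that there is such a polynomial that has only the variables indexed by $F_z$ and no constant term. If $v$ is not a position ending at a step boundary, these variables are all 0. For a position $v$ ending at a boundary, let $K_v$ be the set of plays $\rho$ with input $z$ such that $v\rho\in L$. The required value is $[K_v\ne\emptyset]$.

Each $K_v$ is a residual of a set $L_x$, so it is closed and has rank at most $c$. It is determined by $s_v$, so there are only finitely many such sets. By Lemma 4(4), some $k$ exceeds the length of every fork of every $K_v$. By Lemma 4(1), the nonempty sets $u^{-1}K_v$ with $|u|=k$ form a finite family of infinite boxes.

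Call two slots $t,t'\ge k$ *similar* if each of these boxes has the same factor at $t$ as at $t'$. There are finitely many similarity classes. Choose $h$ such that every class meets $[k,h)$. For $y\in\Gamma^h$, let $\iota(y)\in\Gamma^\omega$ extend $y$ by copying into each slot $t\ge h$ the letter of a fixed similar slot in $[k,h)$. Then, for every $v$,
$$y\text{ is a prefix of a word of }K_v\iff\iota(y)\in K_v.$$
The truth value of the right side is $s_v(q)$ if $\iota(y)$ is a play with input $z$ and type $q$, and is 0 otherwise. This case distinction and the type $q$ do not depend on $v$.

At length $h$, the expression $\mathrm{Ne}(A)$ is a polynomial of degree at most $\sigma$ in the values $[y\in A]$. It has no constant term, because $\mathrm{Ne}(\emptyset)=0$. Apply it to the truncation of $K_v$ to length $h$, and substitute the truth values above. This proves existence.

The computation does not need $h$. A polynomial $P$ of this form is correct iff
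$$s_v(q)\,(P(s_v)-1)=0\qquad\text{for all }v\in\Gamma^*\text{ and }q\in F_z.$$
These are linear equations for the coefficients of $P$. Each depends linearly on the row vector $\mu_v=(1,s_v)^{\otimes(\sigma+1)}$, which has dimension $D=2^{O(n\sigma)}$. It therefore suffices to impose them on a set of vectors with the same span as the $\mu_v$.

We have $\mu_{va}=\mu_v\widehat M_a$, where $\widehat M_a=\mathrm{diag}(1,M_a)^{\otimes(\sigma+1)}$. So the words of length less than $D$ already generate the span, and the span equals the row space of the Gram matrix $\sum_{|v|<D}\mu_v^{\mathsf T}\mu_v$. The entries of this matrix are those of
$$\sum_{i<D}(\mu_\varepsilon\otimes\mu_\varepsilon)\Big(\sum_{a\in\Gamma}\widehat M_a\otimes\widehat M_a\Big)^i.$$
We thus efficiently obtain a solvable linear system of size $D^{O(1)}$. Any solution can serve as $P_z$. ∎

### 5.4 Deciding Realizability

**Lemma 10.** *Given $s_u$ and $r_u$ for a position $u$ that ends at a step boundary, one can efficiently decide whether $u$ is winning.*

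*Construction.* We first treat $u=\varepsilon$. For each tuple $(z_1,\dots,z_m)\in Z^m$ we build an expression $\Phi$ with free variables $\xi_1,\dots,\xi_m$ and $v_1,\dots,v_m$. Factors given by deterministic automata ensure that $\ell$ is a multiple of $p$, that all these words are positions, that $|\xi_i|=\ell$, and that $v_m=\varepsilon$.

Let $x_i$ consist of the inputs of $\xi_i$ followed by $z_i$, and let $X=\{x_1,\dots,x_m\}$. For any $q\in F_{z_i}$, the atom $r_{\xi_i}(q)$ says whether $x_i$ satisfies $\alpha$. Moreover,
$$[y\in A_{x_i}]=[\,|y|=\ell\text{ and }y\text{ has the inputs of }\xi_i\,]\cdot P_{z_i}(s_y).$$
The last factor is a linear function of $\mu_y$, and hence an atom of size $2^{O(n\sigma)}$.

Rules (R1) and (R2) are now expressed by $\mathrm{Ne}$ and by small deterministic automata. For (R3), the number of exits of $(v,w,x)$ is
$$e=\sum_{y}\big[\,y=(w{\restriction}t)a\text{ for some }a\text{ and }|v|\le t<|w|\,\big]\cdot\mathrm{Ne}(A_x^{y})\cdot\Big(1-\prod_{x'\in X}\mathrm{Eq}\big(A_{x'}^{y},A_{x'}^{w\restriction|y|}\big)\Big).$$
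If $w^{-1}A_x\ne\emptyset$, then $e\in\{0,\dots,cg\}$ by $(*)$. Therefore
$$[\,w\text{ extends }v\,]\cdot\mathrm{Ne}(A_x^w)\cdot\prod_{i=1}^{cg}\Big(1-\frac ei\Big)$$
is 1 if $w$ and $x$ meet the requirements of (R3) for $v$, and is 0 otherwise.

Let $\Phi$ be the Boolean combination of these expressions which states that all $x_i$ satisfy $\alpha$ and that $v_1,\dots,v_m$ is a refutation over $(X,\ell)$. We translate each $\Phi$ into a weighted automaton. We report that $\varepsilon$ is losing iff one of these automata is nonzero on some word.

*Proof.* All sets to which $\mathrm{Eq}$ and $\mathrm{Ne}$ are applied in $\Phi$ have rank at most $c$. So $\Phi$ takes values in $\{0,1\}$ and has the stated meaning. If it is nonzero somewhere, then $\varepsilon$ is losing by Lemma 8(1).

Conversely, if $\varepsilon$ is losing, take the refutation from Lemma 8(2), and repeat positions and tests until there are exactly $m$ of each. Since $Z$ is suffix-closed, for all large multiples $\ell$ of $p$ every test continues from slot $\ell$ with a member of $Z$. Hence some $\Phi$ takes the value 1.

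The size of $\Phi$ is polynomial in $m$, $g$ and $\sigma$, and is thus $g^{O(c+1)}$. By Lemma 1, its automaton has size $2^{n\,g^{O(c+1)}}$. The number $|Z|^m$ of automata obeys the same bound. So the whole computation is efficient.

For general $u$, Lemma 8(2) uses only extensions of $u$ and tests compatible with $u$. We omit the common prefix $u$ from all tracks, and use $s_u$ and $r_u$ in place of $s_\varepsilon$ and $r_\varepsilon$ in the initial vectors. The polynomials $P_z$ remain correct, since Lemma 9 holds for all positions. ∎

Combining the short refutations of Lemma 8 with the decision procedure of Lemma 10, we obtain the main result.

**Theorem 1.** *Let a closed specification of size $n$ have decision depth at most $c$ with respect to blocks of at most $b$ outputs, and let $g=2^b$.*

1. *Realizability can be decided in space $n^{O(1)}g^{O(c+1)}$, and also in time $2^{n\,g^{O(c+1)}}$.*
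2. *If the specification is realizable, a sequential circuit that realizes it can be constructed within the same bounds on working space and time.*
3. *If it is not realizable, there are at most $3g^{c+1}$ ultimately periodic input sequences satisfying $\alpha$ such that every implementation violates $\gamma$ on one of them.*

*Proof.* We decide by Lemma 10 whether $\varepsilon$ is winning. If it is not, the specification is unrealizable, and Lemma 8 gives (3).

If it is, we build a circuit whose latches hold $s_u$ and $r_u$ for the current position $u$. The procedure of Lemma 10 is itself a circuit of size $N^{O(1)}$. Using one copy of it for each valuation of $AP$, the circuit selects an output valuation that leads to a winning position for every input valuation. Such a valuation exists whenever $u$ is winning.

On an input $x$ that satisfies $\alpha$, every position reached at a step boundary is winning, and so extends to a play in $L_x$. By closedness, the trace produced belongs to $L_x$. ∎

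**Corollary 1.** *For all fixed $b,k\ge1$ and $c,d\ge0$, realizability is PSPACE-complete for each of the following classes, and circuits can be synthesized for them in time $2^{O(n)}$:*

- *closed specifications of decision depth at most $c$;*
- *specifications that admit at most $k$ output sequences for each input;*
- *specifications with at most $d$ open values on each input.*

*Membership in PSPACE continues to hold if $c$, $k$ and $d$ are $O(\log n)$.*

*Proof.* The upper bounds follow from Theorem 1 and the observations after Definition 2. For hardness, let $\psi$ mention only inputs and let $O=\{o\}$. The formula $\psi\wedge\Box\neg o$ belongs to all three classes. It is realizable iff $\psi$ is valid, which is PSPACE-hard [17]. ∎

Call a skeleton *exact* for $\gamma$ if the models of $\gamma$ are precisely the sequences obtained from its traces by replacing each $?$ by a truth value.

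**Corollary 2.** *Deciding whether an LTL formula has an exact skeleton is PSPACE-complete.*

*Proof.* Let $b=1$. We claim that $\gamma$ has an exact skeleton iff it is closed, has depth 0, and is realizable. The upper bound then follows from Lemmas 2 and 3 and Theorem 1. Hardness follows from the reduction in Corollary 1.

If the skeleton is exact, every $L_x$ is a box, and prefixes of models with the same length and inputs are equivalent. Replacing every $?$ by $\bot$ gives an implementation.

Conversely, assume the three conditions. We show by induction on the length that all prefixes of models are winning, and that those with the same length and inputs are equivalent. Only output slots need an argument. A winning position $v$ has a winning child $va$, which extends to a play in $L_x$ for every compatible $x$. If $va'$ also extends to a play in some $L_x$, then depth 0 forces $va'\equiv va$. This completes the induction.

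It follows that the admissible values of each output depend only on the earlier inputs. The finitely many nonempty residuals at step boundaries are the states of a skeleton that displays these values. By closedness, this skeleton is exact. ∎

## 6 Lower Bounds

We now show that the exponential dependence on $c$ is necessary, even for formulas with a very small skeleton. Addresses are compared in the usual way [20]. The point of the construction is that the system has no freedom except to name a single address.

**Lemma 11.** *Fix a deterministic Turing machine. Given a word $w$ and a number $d\ge2$ in unary with $2^d\ge|w|+2$, one can construct in polynomial time a formula $\gamma$ such that:*

- *$\gamma$ has a skeleton with $d+2$ states and at most $d$ open values on each trace;*
- *$\gamma$ is unrealizable iff the machine accepts $w$ in space $2^d$.*

*Construction.* Acceptance in space $2^d$ is equivalent to the existence of a tiling of a rectangle of width $2^d$, over a fixed set of tiles, whose first row encodes $w$ and which contains an accepting tile [9]. The inputs are address bits $a_1,\dots,a_d$, one proposition for each tile, a marker $\#$, and a bit $h$. The only output is $o$.

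A formula $\psi$ of polynomial size over the inputs states that $\#$ occurs and that the steps before the first $\#$ list such a rectangle row by row. It checks the addresses and all tiling constraints except the vertical ones. Write $\langle\theta\rangle$ for $\neg\#\;\mathcal U\,(\#\wedge\theta)$, and $\mathcal W$ for weak until. Define
$$\begin{aligned}
\mathit{shape}&=(\neg o\wedge\neg\#)\;\mathcal W\;(\#\wedge\neg o\wedge\bigcirc^{d+1}\Box\neg o),\\
\mathit{echo}&=\Big\langle\textstyle\bigwedge_{i=1}^d\bigcirc^i(o\leftrightarrow h)\Big\rangle,\\
\mathit{col}&=\neg\#\wedge\textstyle\bigwedge_{i=1}^d\big(a_i\leftrightarrow\langle\bigcirc^io\rangle\big),\\
\mathit{err}&=\neg\#\;\mathcal U\,\Big(\mathit{col}\wedge\textstyle\bigvee_{(\tau,\tau')}\big(\tau\wedge\bigcirc((\neg\#\wedge\neg\mathit{col})\;\mathcal U\,(\mathit{col}\wedge\tau'))\big)\Big),
\end{aligned}$$
where $(\tau,\tau')$ ranges over the vertically incompatible pairs of tiles. Let
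$$\gamma=\mathit{shape}\wedge(\psi\wedge\mathit{echo}\to\mathit{err}).$$

*Proof.* The output is false except in the $d$ steps after the first $\#$, in which it names a column. The formula $\mathit{err}$ says that this column contains a vertical error. On each input that contains $\#$, all column names are admitted, except possibly the one spelled by $h$. Since $d\ge2$, all $d$ values are open. The skeleton therefore consists of a waiting state, a chain of $d$ states labeled $?$, and a sink.

If a tiling exists, the environment lists it and then copies $o$ into $h$, which violates $\gamma$. If none exists, every rectangle satisfying $\psi$ has a vertical error. An implementation stores the last $2^d$ tiles, remembers a column with an error, and names it. ∎

**Theorem 2.** *Let $f(n)\le n$ be nondecreasing and computable in time polynomial in $n$. Consider realizability for formulas of size $n$ that have a skeleton with at most $f(n)$ open values on each trace.*

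1. *If $f(n)=O(\log n)$, the problem is in PSPACE.*
2. *If $f(n)/\log n\to\infty$, the problem is not in PSPACE.*
3. *If $f(n)=n$, the problem is EXPSPACE-complete.*

*The same holds for closed specifications of decision depth at most $f(n)$, with $b=1$.*

*Proof.* Theorem 1 gives (1) and the upper bound in (3). For the lower bounds, apply Lemma 11 with $d=f(|w|)$, for sufficiently long $w$. The formula has size at least $|w|$, after padding if necessary, so it belongs to the class. Thus every language in $\mathrm{DSPACE}(2^{f(n)})$ reduces to unrealizability in polynomial time. Now (2) follows from the space hierarchy theorem, and hardness in (3) follows by padding. ∎

The other two parts of Theorem 1 are also tight for $b=1$.

*Circuit size.* A formula of size $O(d)$ can require $o$ to be false everywhere except in the step after the first $\#$, where it must report whether the $d$-bit address shown with that $\#$ was shown earlier (cf. [14]). This formula admits exactly one output sequence for each input. Every implementation must remember the set of addresses seen, so a circuit needs at least $2^d$ latches.

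*Number of inputs.* The formula $\mathit{shape}\wedge\neg\mathit{echo}$ is closed, has depth at most $d$, and is unrealizable. Given fewer than $2^d$ input sequences, some column name is spelled by $h$ in none of them. The implementation that always names this column is correct on all of them.

Finally, neither hypothesis of Theorem 1 can be dropped.

**Theorem 3.** *Realizability is 2EXPTIME-complete for closed specifications without a bound on the depth, and also for specifications of depth 0 that are not required to be closed.*

*Proof.* Membership is the general bound [15]. Realizability of LTL over finite traces is 2EXPTIME-hard ([7]; see also [22, Appendix C]). Which player moves first in a step is immaterial, by shifting one player's propositions by a step. Exchanging the players and negating the formula shows that the following problem is 2EXPTIME-hard: given $\psi$, can the system ensure that every nonempty prefix of the trace satisfies $\psi$?

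Add a fresh input $\#$. By relativizing the temporal operators, we obtain an LTL formula $\psi^\#$ of linear size which states that, if $\#$ occurs, the prefix up to and including its first occurrence satisfies $\psi$. This formula is closed, because on each input it constrains only finitely many outputs. The formula $\Diamond\Box(\#\to\bigcirc\psi^\#)$ has depth 0, because its truth does not depend on any finite prefix.

If the system can ensure $\psi$ on all prefixes, it realizes the first formula by ignoring $\#$, and the second by restarting after every $\#$. Suppose that it cannot. Then, against any implementation and after any history, the environment can produce a finite segment that violates $\psi$. It raises $\#$ in the last step of the segment, which does not affect the outputs within it. Doing this once violates the first formula, and doing it forever violates the second. ∎

## 7 Conclusion

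We have shown that the freedom displayed by a skeleton also determines the cost of synthesis. For closed specifications, the required space is polynomial in the length of the formula and exponential in the number of decisions, and the exponential dependence is necessary. Choices without consequences may occur arbitrarily often. A development process that removes underspecification thus also lowers the worst-case complexity of synthesis, down to that of satisfiability.

We have not evaluated the algorithm in practice. The exponents hidden in Lemma 5 are large, and it would be useful to know the least degree that suffices there. It is also open which restricted forms of liveness on the outputs can be admitted without the hardness of Theorem 3.
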